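\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\check X}
\newcommand{\Risk}{\mathcal R}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\op}{\mathrm{op}}

\title[Theoretical Limits for Low-Rank Recovery from ReLU Observations]{Theoretical Limits for Low-Rank Recovery of Pre-Activations from ReLU Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Zhang and Saab model post-training compression of a ReLU layer as the recovery of approximately low-rank pre-activations, bounded by $\alpha$, from activations with noise level $\sigma$. Their error bound carries the factor $e^{\alpha^2/2\sigma^2}$ and, unlike their linear bounds, allows no model error. For $\alpha\ge\sigma$ we determine the minimax risk of this problem, with model error, up to absolute constants and simultaneously in all parameters. The factor multiplying their rate can be reduced to essentially its square root, and no further, while the model error is necessarily amplified by the full factor. An explicit convex program attains the bound for every input matrix. We also determine the worst-case risk of their likelihood program, for which the full factor is unavoidable. For $d\times d$ layers of approximate rank $r$, the likelihood program is consistent only up to $\alpha/\sigma=\sqrt{\log(d/r)}$, whereas the optimal threshold is $\sqrt{2\log(d/r)}$.
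\end{abstract}
\maketitle

\section{Introduction}

Data-driven compression replaces a layer of a trained network by a simpler layer that behaves similarly on a sample of inputs. Zhang and Saab \cite{ZS} gave this procedure a statistical basis by treating the trained layer as a noisy copy of an approximately low-rank one. Their final theorem recovers the underlying layer from outputs that have already passed through the ReLU. Since the ReLU erases negative values, some loss of accuracy is to be expected. This paper determines how large the loss must be.

\subsection{Setting and notation}
Let $\X\in\R^{d_1\times d}$, $d_1\ge d$, be a full rank matrix of input activations. Fix $r\ge1$, $\alpha\ge\sigma>0$ and $\epsilon\ge0$. The unknown pre-activation matrix $Y$ belongs to
\[
\Psi(\X)=\big\{\X M:\ M\in\R^{d\times d_2},\ \|\X M\|_*\le\alpha\sqrt{rd_1d_2},\ \|\X M\|_\infty\le\alpha\big\},
\]
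where $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_\infty$ is the largest absolute entry. With $\rho(x)=\max\{x,0\}$ applied to each entry, we observe
\begin{equation}\label{eq:model}
Z=\rho(Y+G+E),\qquad \|E\|_F^2\le\epsilon d_1d_2 .
\end{equation}
Here $G$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. The model error $E$ is arbitrary subject to its norm bound, and may depend on $G$. For a trained layer with pre-activations $XW$, one has $E=XW-(\X M+G)$, so this bound is the hypothesis of the second linear theorem of \cite{ZS}. Their nonlinear theorem is the case $\epsilon=0$.

The risk of an estimator $\hat Y=\hat Y(Z)$ and the minimax risk are
\[
\Risk(\hat Y;\X)=\sup_{Y\in\Psi(\X),\,E}\ \frac{\E\|\hat Y-Y\|_F^2}{d_1d_2},
\qquad
\Risk_*=\sup_{\X}\ \inf_{\hat Y}\ \Risk(\hat Y;\X).
\]
Let $\hat Y_\ML$ maximize over $\Psi(\X)$ the likelihood of the model with $\epsilon=0$. This is the estimator of \cite{ZS}. For $\epsilon=0$, put $\Risk_\ML=\sup_{\X}\Risk(\hat Y_\ML;\X)$.

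We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants. The results are expressed through
\[
a=\frac\alpha\sigma,\qquad p=\Phi(-a)\asymp\frac{e^{-a^2/2}}{a},\qquad N=\frac{d_1d_2}{r(d+d_2)},
\]
and the function
\[
\Lambda(x)=\min\Big\{\alpha^2,\ \frac{\sigma^2}{a^2}\log^2(1+\sqrt x)\Big\}.
\]
Thus $p$ is the smallest probability with which a neuron fires, and $N$ is the number of observations per degree of freedom. The function $\Lambda$ is nondecreasing, $\Lambda(tx)\le t\Lambda(x)$ for $t\ge1$, and $\Lambda(x)\asymp\sigma^2x/a^2$ for $x\le1$. In all proofs we rescale so that $\sigma=1$ and $\alpha=a\ge1$.

\subsection{Background and motivation}
The Nonlinear Recovery Theorem of \cite{ZS} states that, for $\epsilon=0$ and with high probability,
\begin{equation}\label{eq:ZS}
\frac{\|\hat Y_\ML-Y\|_F^2}{d_1d_2}\lesssim\alpha^2e^{a^2/2}\sqrt{\frac{r(d_1+d_2)\log(d_1d_2)}{d_1d_2}}.
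\end{equation}
Compression is attractive when a layer is close to its low-rank model, that is, when $a$ is large. The exponential factor is then the main feature of \eqref{eq:ZS}: at $a=4$ it is already about $3000$.

This factor could come from the proof, from the estimator, or from the problem. We show that half of its exponent comes from the estimator and half from the problem. We also ask whether \eqref{eq:ZS} survives model error at the cost of an additive $\epsilon$, as the linear bounds of \cite{ZS} do. No estimator has such a guarantee.

\subsection{Contributions}
Our main result gives the minimax risk with no restriction on the dimensions, the rank, or the model error.

\begin{theorem}[Abridged version of Theorems \ref{thm:lower} and \ref{thm:upper}]\label{thm:short1}
We have
\begin{equation}\label{eq:xstar}
\Risk_*\asymp\Lambda(x_*),\qquad x_*=\min\Big\{\frac{a^2}{\sqrt{pN}},\ \frac{d}{p\,d_1}\Big\}+\frac{a^2\epsilon}{p\,\sigma^2},
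\end{equation}
and a convex program attains the upper bound for every $\X$. In particular, if $x_*\le1$, then
\[
\Risk_*\asymp\sigma^2\min\Big\{\sqrt a\,e^{a^2/4}\sqrt{\frac{r(d+d_2)}{d_1d_2}},\ \frac{e^{a^2/2}}{a}\cdot\frac d{d_1}\Big\}+a\,e^{a^2/2}\,\epsilon .
\]
\end{theorem}

Compared with \eqref{eq:ZS}, the exponent is halved and the logarithm is gone. The sum $d_1+d_2$ becomes $d+d_2$, so the statistical error vanishes as the sample size $d_1$ grows. Noise and model error have different exponents.

\begin{theorem}[Abridged version of Theorem \ref{thm:ml}]\label{thm:short2}
If $\epsilon=0$ and $a/\sqrt N\le d/d_1$, then
\[
\Risk_\ML\asymp\Lambda(x_\ML),\qquad x_\ML=\frac{a}{p\sqrt N}.
\]
If also $x_\ML\le1$, this reads $\Risk_\ML\asymp\sigma^2e^{a^2/2}\sqrt{r(d+d_2)/(d_1d_2)}$.
\end{theorem}

Hence no analysis of the likelihood program can improve the exponent in \eqref{eq:ZS}. The hypothesis says that the nuclear norm constraint would be useful without the ReLU: the rate $\alpha\sigma/\sqrt N$ is at most the least squares risk $\sigma^2d/d_1$.

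\begin{theorem}[Abridged version of Corollary \ref{cor:threshold}]\label{thm:short3}
Let $d_1=d=d_2$, $\epsilon=0$ and $N\to\infty$. Then $\Risk_*=o(\sigma^2)$ if and only if $a\le\sqrt{2\log N}+o(1)$, while $\Risk_\ML=o(\sigma^2)$ if and only if $a\le\sqrt{\log N}+o(1)$.
\end{theorem}

When $a=\gamma\sqrt{\log N}$ with $1<\gamma<\sqrt2$ fixed, the risk of the likelihood program is of order $\alpha^2$, like that of the zero matrix. The risk of our program decays polynomially in $N$.

\subsection{Limitations}
Our bounds are in expectation. The upper bounds hold for every $\X$, but the lower bounds use a particular one. This makes no difference when $d_1=d$, since $\Psi(\X)$ then does not depend on $\X$. Theorem \ref{thm:short2} concerns the constraint radius used in \cite{ZS}. Our program uses $\alpha$, $\sigma$ and $r$, and it has one further tuning parameter, which is zero when $x_*\le1$. As in \cite{ZS}, its output is only approximately low-rank.

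\subsection{Organization}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:minimax} proves the minimax lower bound and introduces the program that attains it. Section \ref{sec:ml} treats maximum likelihood. Auxiliary lemmas are in Appendix \ref{app:lemmas}, and the analysis of the new program is in Appendix \ref{app:upper}.

\section{Related Work}\label{sec:related}

Besides \cite{ZS}, the closest work is that of Davenport, Plan, van den Berg and Wootters \cite{DPVW} on one-bit matrix completion over the same class, without an input matrix. Their upper bound for maximum likelihood is proportional to a flatness constant $\beta_\alpha$, which is exponential in $a^2$ for Gaussian noise. Their lower bound involves $\sqrt{\beta_{3\alpha/4}}$, where $3/4$ may be replaced by any constant below one, and they point out the resulting square-root gap. Theorems \ref{thm:short1} and \ref{thm:short2} close the corresponding gap for ReLU observations. The idea of placing a perturbation with repeated rows where the link function is flat, which we use in Theorem \ref{thm:lower}, is theirs.

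For $\epsilon=0$, each entry of \eqref{eq:model} follows Tobin's censored model \cite{Tobin}. Mazumdar and Rawat \cite{MR} study likelihood-based recovery of an exactly low-rank matrix under a ReLU with random biases, and Liu et al.\ \cite{Liu} study completion of a symmetric low-rank matrix from its positive entries. Perturbations with a quadratic budget are studied by Chao and Dobriban \cite{CD} in uncensored models, including linear regression.

Our loss is the integral of a Pearson residual: it divides the residual by its standard deviation, where quasi-likelihood \cite{Wed} divides by the variance. For binary logistic data the same construction gives the exponential loss of boosting \cite{FHT}. Equalizing noise levels is also a known device in spectral denoising, where rows and columns are rescaled \cite{LK}. Here the scale of each entry depends on the unknown entry itself. Finally, we avoid a logarithmic loss by using Tropp's method \cite{Tropp} of comparing a random matrix with a Gaussian one through Stahl's theorem \cite{Stahl}.

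\section{Theoretical Limits for Arbitrary Estimators}\label{sec:minimax}

All our examples use the same input matrix. Let $k=\lfloor d_1/d\rfloor$, and let $\X_0$ consist of $k$ stacked copies of $I_d$ followed by zero rows. Each entry of $M$ is then observed $k$ times. Put $n_0=\min\{d,d_2\}$ and $n_1=\max\{d,d_2\}$. With $\sigma=1$, we have $\X_0M\in\Psi(\X_0)$ exactly when $\|M\|_\infty\le a$ and $\|M\|_*\le R_0:=a\sqrt{rd_1d_2/k}$. Moreover,
\begin{equation}\label{eq:design}
a\sqrt{rn_0n_1}\le R_0\le a\sqrt{2rn_0n_1},\qquad N\asymp\frac{kn_0}r,\qquad \frac{\|\X_0M\|_F^2}{d_1d_2}\asymp\frac{\|M\|_F^2}{n_0n_1}.
\end{equation}
Projecting onto the column span of $\X_0$ does not increase the error, so it suffices to consider estimators of $M$. That problem is invariant under transposition, and we take $M$ to be $n_0\times n_1$.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Every estimator satisfies $\Risk(\hat Y;\X_0)\gtrsim\Lambda(x_*)$.
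\end{theorem}

\begin{proof}
Write $x_*=x_0+x_1$, where $x_1=a^2\epsilon/p$. Since $\Lambda(x_*)\le2\max\{\Lambda(x_0),\Lambda(x_1)\}$, we may treat the two terms separately.

\emph{Noise.} Take $E=0$ and $\delta=c\sqrt{\Lambda(x_0)}$, where $c\le1/5$ is a small constant. Let
\[
K=\min\big\{n_0,\ \lfloor a^2r/(25\delta^2)\rfloor\big\}\ge1 .
\]
Split the rows into $K$ groups with sizes between $n_0/(2K)$ and $2n_0/K$. For $\omega\in\{0,1\}^{K\times\lceil n_1/2\rceil}$, set $M^\omega_{ij}=-a+\delta\omega_{lj}$ if row $i$ is in group $l$ and $j\le\lceil n_1/2\rceil$. Set the other columns to zero. These matrices are feasible. This is clear if $n_1=1$, and otherwise
\[
\|M^\omega\|_*\le(a+\delta\sqrt K)\sqrt{2n_0n_1/3}\le\tfrac65\sqrt{\tfrac23}\;a\sqrt{rn_0n_1}\le R_0 .
\]

Changing one bit of $\omega$ affects at most $2kn_0/K\lesssim k+N\delta^2/a^2$ observations. By Lemmas \ref{lem:lik} and \ref{lem:scale}(i), each contributes Kullback--Leibler divergence $\lesssim c^2px_0$. As $\delta^2\le x_0/a^2$, the total is
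\[
\lesssim c^2\big(kpx_0+Npx_0^2/a^4\big)\le2c^2 ,
\]
which is at most $1$ for small $c$. Assouad's lemma \cite[Theorem 2.12]{Tsy} states that, when neighboring vertices have divergence at most $1$, any estimator of $\omega$ has an expected fraction $\gtrsim1$ of wrong bits for some $\omega$. Apply it to the index of the matrix $M^\omega$ nearest to $\hat M$. This gives $\max_\omega\E\|\hat M-M^\omega\|_F^2\gtrsim\delta^2n_0n_1$, as required.

\emph{Model error.} Suppose $\epsilon>0$ and take $\delta=\frac15\sqrt{\Lambda(x_1)}$. With $J$ the all-ones matrix, let
\[
Y^0=-a\X_0J,\qquad Y^1=(-a+\delta)\X_0J,\qquad E'_{ij}=(Y^0_{ij}-Y^1_{ij})\mathbf 1_{[Y^1_{ij}+G_{ij}>0]} .
\]
Then $\rho(Y^1+G+E')=\rho(Y^0+G)$. By Lemma \ref{lem:scale}(i),
\[
\E\|E'\|_F^2\le\delta^2\Phi(-a+\delta)d_1d_2\le\tfrac9{25}\epsilon d_1d_2 .
\]
The event $\mathcal A=\{\|E'\|_F^2\le\epsilon d_1d_2\}$ therefore has probability at least $1/2$. On $\mathcal A$, the admissible pairs $(Y,E)=(Y^0,0)$ and $(Y^1,E'\mathbf 1_{\mathcal A})$ produce the same data, so the two squared errors sum to at least $\frac12\|Y^1-Y^0\|_F^2\gtrsim\delta^2d_1d_2$.
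\end{proof}

\begin{remark}
In \cite{ZS}, a matrix is called approximately rank-$r$ if $\|Y\|_*\le\|Y\|_\infty\sqrt{rd_1d_2}$. Every example in this paper meets that definition, because it either has rank one or satisfies $\|Y\|_\infty=\alpha$.
\end{remark}

\subsection{Optimal Recovery Theorem}
We describe the estimator in units where $\sigma=1$. For $g\sim\mathcal N(0,1)$, let
\[
m(y)=\E\rho(y+g)=y\Phi(y)+\phi(y),\qquad s(y)^2=\Var\rho(y+g).
\]
Define $\delta(x)=0$ for $x\le1$ and $\delta(x)=4\log(ex)/a$ for $x>1$. Set $\delta=\delta(x_*)$ if this is at most $a/2$, and $\delta=0$ otherwise. Put
\[
b=a-\delta,\qquad w(y)=\frac1{s(\max\{y,-b\})} .
\]

\begin{theorem}[Optimal Recovery Theorem]\label{thm:upper}
The program
\begin{equation}\label{eq:P}
\min_{Y'}\ \sum_{i,j}\int_0^{Y'_{ij}}w(t)\big(m(t)-Z_{ij}\big)\,dt\qquad\text{subject to }Y'\in\Psi(\X)\tag{$P$}
\end{equation}
is strictly convex. For every $\X$, its solution satisfies $\Risk(\hat Y;\X)\lesssim\Lambda(x_*)$.
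\end{theorem}

The proof is in Appendix \ref{app:upper}. Together with Theorem \ref{thm:lower}, it gives Theorem \ref{thm:short1}.

\begin{remark}
The halving of the exponent can be explained informally. Under a nuclear norm constraint, the error is governed by the largest standard deviation of the gradient divided by the smallest curvature of the loss. The Fisher information $I(y)$ of an entry ranges from about $a^2p$ to about $1$. For the likelihood, the standard deviation is $\sqrt{I(y)}$ and the curvature is $I(y)$, so the ratio is $1/(a^2p)$. For \eqref{eq:P} with $\delta=0$, they are $1$ and about $\sqrt{I(y)}$, so the ratio is $1/(a\sqrt p)$.
\end{remark}

\section{Theoretical Limits for Maximum Likelihood}\label{sec:ml}

With $\sigma=1$, the log-likelihood of one entry is, up to a constant,
\[
\ell(y;z)=-\tfrac12(z-y)^2\,\mathbf 1_{[z>0]}+\log(1-\Phi(y))\,\mathbf 1_{[z=0]} .
\]
Primes denote derivatives in $y$. The example below has two blocks. One carries all of the signal but rarely fires. The other carries no signal and fires half of the time. The likelihood program spends a fixed share of its nuclear norm on the noise in the second block, which leaves too little for the first.

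\begin{theorem}[Risk of the Likelihood Program]\label{thm:ml}
Let $\epsilon=0$. For every $\X$ we have $\Risk(\hat Y_\ML;\X)\lesssim\Lambda(x_\ML)$. If $a/\sqrt N\le d/d_1$, then $\Risk(\hat Y_\ML;\X_0)\gtrsim\Lambda(x_\ML)$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $\delta=\delta(x_\ML)$ and $q=\Phi(-a+\delta)$. The risk is at most $4a^2$, so by Lemma \ref{lem:scale}(ii) we may assume $\delta\le a/2$. Write $\hat Y=\hat Y_\ML$ and $\Delta=\hat Y-Y$. Let the columns of $U\in\R^{d_1\times d}$ be an orthonormal basis of the column span of $\X$.

By Lemma \ref{lem:lik}, the matrix $S=(\ell'(Y_{ij};Z_{ij}))$ equals $\E[G\mid Z]$. Jensen's inequality gives $\E\|U^\top S\|_\op\le\E\|U^\top G\|_\op\le\sqrt d+\sqrt{d_2}$. Optimality gives $\sum\ell'(\hat Y_{ij};Z_{ij})\Delta_{ij}\ge0$, and hence
\[
\sum_{i,j}\Delta_{ij}\big(\ell'(Y_{ij};Z_{ij})-\ell'(\hat Y_{ij};Z_{ij})\big)\le\langle S,\Delta\rangle\le2a\sqrt{rd_1d_2}\,\|U^\top S\|_\op .
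\]
By Lemmas \ref{lem:gauss} and \ref{lem:lik}, $-\ell''$ is positive everywhere and is $\gtrsim a^2q$ on $[-a+\delta,\infty)$. Parts (iii) and (ii) of Lemma \ref{lem:scale} now yield
\[
\frac{\E\|\Delta\|_F^2}{d_1d_2}\lesssim\delta^2+\frac1{aq\sqrt N}=\delta^2+\frac pq\cdot\frac{x_\ML}{a^2}\lesssim\Lambda(x_\ML).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
Put $u=a/\sqrt N$. Then $x_\ML=u/p$, and the hypothesis and \eqref{eq:design} give
\begin{equation}\label{eq:u}
ku\le1,\qquad \frac{a^2r}{n_0}\asymp ku^2\le u,\qquad \Gamma:=ukn_0n_1\asymp R_0\sqrt{kn_1}.
\end{equation}
We will choose a small absolute constant $c\le1/5$, and then a large absolute constant $a_0$. If $a\le a_0$, then $x_*\ge\sqrt p\,x_\ML\gtrsim x_\ML$, and Theorem \ref{thm:lower} gives the claim. Assume $a\ge a_0$. The implied constants below do not depend on $c$ or $a_0$.

\emph{The example.} Let $\delta=c\sqrt{\Lambda(x_\ML)}$ and $q=\Phi(-a+2\delta)$. By Lemma \ref{lem:scale}(i),
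\begin{equation}\label{eq:q}
q\le\Phi(-a/2),\qquad a^2\delta^2q\le9c^2u .
\end{equation}
Concavity gives $\log(1+\sqrt{u/p})\ge\sqrt u\log(1+p^{-1/2})\ge\sqrt u\,a^2/4$, so $\delta^2\ge c^2a^2u/16$. Choose a power of two $K$ between $500a^2r/\delta^2$ and $1000a^2r/\delta^2$. By \eqref{eq:u}, $K/n_0\lesssim1/(ca)^2$, so $K\le n_0/32$ if $a_0$ is large.

Let $H$ be the set of the first $n'=\lfloor n_1/16\rfloor$ columns, and $V$ the set of the others. Note that $n'\ge n_1/32\ge K$. Subscripts $H$ and $V$ denote restriction to these columns. Take a $K\times K$ Hadamard matrix, replace each entry by a constant $\lfloor n_0/K\rfloor\times\lfloor n'/K\rfloor$ block, and pad with zeros. The resulting $n_0\times n_1$ matrix $B$ is supported on $H$, has rank $K$, and satisfies
\[
\delta\|B\|_*=\delta K^{3/2}\sqrt{\lfloor n_0/K\rfloor\lfloor n'/K\rfloor}\ge\frac{\delta\sqrt{Kn_0n_1}}{12}\ge\frac54R_0 .
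\]
For $t\in[0,\delta]$, let $M^0$ equal $-a+t$ on $H$ and $0$ on $V$, so that $\|M^0\|_*\le R_0/4$. By continuity, we can fix $t$ so that
\[
M=M^0+tB\quad\text{satisfies}\quad\|M\|_*=R_0 .
\]
This is the ground truth. It has rank at most $K+1$, it vanishes on $V$, and its entries on $H$ lie in $[-a,-a+2\delta]$.

Let $\mathcal L$ be the log-likelihood as a function of the weight matrix, and $\hat M$ its constrained maximizer. Define $\eta\ge0$ by $\E\|\hat M-M\|_F^2=\eta^2\delta^2n_0n_1$. We must show that $\eta\gtrsim1$, and we may assume $\eta\le1$. Put $S=\nabla\mathcal L(M^0)$. We bound $\E[\mathcal L(\hat M)-\mathcal L(M^0)]$ from both sides.

\emph{Fitting the noise increases the likelihood.} Let $A=c_1u\sqrt k\,\sign(S)$ on $V$ and $A=0$ on $H$. By \eqref{eq:u}, $\|A\|_\infty\le c_1$ and $\|A\|_*\le\sqrt{n_0}\|A\|_F\lesssim c_1R_0$. Thus $M^0+A$ is feasible for a small absolute constant $c_1$.

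Each entry of $S_V$ is a sum of $k$ independent copies of the centered variable $\ell'(0;\rho(g))$. Its second and fourth moments are of order $k$ and $k^2$, so its first absolute moment is $\gtrsim\sqrt k$ by H\"older's inequality. Since $-\ell''\le1$, there is an absolute constant $c_2>0$ such that
\begin{equation}\label{eq:gain}
\E[\mathcal L(\hat M)-\mathcal L(M^0)]\ge\E\Big[\langle S,A\rangle-\frac k2\|A\|_F^2\Big]\ge\Big(c_1c_2-\frac{c_1^2ku}2\Big)\Gamma\gtrsim\Gamma,
\end{equation}
provided that we take $c_1\le c_2$.

\emph{An accurate estimate cannot achieve this increase.} Every matrix satisfies
\[
\|\hat M\|_*^2\ge\|\hat M_H\|_*^2+\|\hat M_V\|_*^2 .
\]
This follows by duality, because $[\,Q_1\cos\vartheta,\ Q_2\sin\vartheta\,]$ has operator norm at most $1$ whenever $Q_1$ and $Q_2$ do. Pairing $\hat M_H$ with the polar factor of $M_H$ gives $\|\hat M_H\|_*\ge R_0-\sqrt{K+1}\,\|\hat M-M\|_F$. Therefore
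\[
\E\|\hat M_V\|_*^2\le2R_0\,\E\big[R_0-\|\hat M_H\|_*\big]\le2R_0\sqrt{K+1}\;\eta\delta\sqrt{n_0n_1}\lesssim\eta R_0^2 .
\]
By Lemma \ref{lem:lik}, $S_V$ is a conditional expectation of a matrix with i.i.d.\ $\mathcal N(0,k)$ entries, so $\E\|S_V\|_\op^2\lesssim kn_1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:V}
\E\langle S_V,\hat M_V\rangle\lesssim\sqrt\eta\,\Gamma .
\end{equation}

On $H$, Lemma \ref{lem:lik} gives $|\E S_{ij}|\lesssim ka^2q\delta$ and $\E(S_{ij}-\E S_{ij})^4\lesssim k^2a^4q$. Lata\l a's theorem \cite{Lat} implies that an $n_0\times n'$ matrix of independent centered entries with fourth moments at most $v^4$ has expected operator norm $\lesssim v(\sqrt{n_0}+\sqrt{n'})$. The matrix $D=(\hat M-M^0)_H$ satisfies $\|D\|_*\le2R_0$ and $\E\|D\|_F\le2\delta\sqrt{n_0n_1}$. With \eqref{eq:q}, we obtain
\begin{equation}\label{eq:H}
\E\langle S_H,D\rangle\le2R_0\,\E\|S_H-\E S_H\|_\op+\|\E S_H\|_F\,\E\|D\|_F\lesssim\big(aq^{1/4}+c^2\big)\Gamma .
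\end{equation}

By concavity, $\mathcal L(\hat M)-\mathcal L(M^0)\le\langle S_V,\hat M_V\rangle+\langle S_H,D\rangle$. Combining \eqref{eq:gain}, \eqref{eq:V} and \eqref{eq:H} gives
\[
1\lesssim\sqrt\eta+a\,\Phi(-a/2)^{1/4}+c^2 .
\]
Choosing $c$ small and then $a_0$ large forces $\eta\gtrsim1$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider a sequence of problems with $d_1=d=d_2$, $\epsilon=0$ and $N=d/(2r)\to\infty$. Then
\[
\frac{\Risk_*}{\sigma^2}\to0\iff\big(a-\sqrt{2\log N}\big)_+\to0,\qquad
\frac{\Risk_\ML}{\sigma^2}\to0\iff\big(a-\sqrt{\log N}\big)_+\to0 .
\]
If $a=\gamma\sqrt{\log N}$ with $\gamma>0$ fixed, then $\Risk_*=\sigma^2N^{-(2-\gamma^2)/4+o(1)}$ for $\gamma<\sqrt2$, and $\Risk_\ML=\sigma^2N^{-(1-\gamma^2)/2+o(1)}$ for $\gamma<1$. For $\gamma$ above its threshold, each risk is of order $\alpha^2$, with constants depending on $\gamma$.
\end{corollary}

\begin{proof}
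Since $a^4p$ is bounded, $x_*=a^2/\sqrt{pN}$ for large $N$. Hence
\[
\log x_*=\tfrac14(a^2-2\log N)+O(\log 2a),\qquad\log x_\ML=\tfrac12(a^2-\log N)+O(1).
\]
We have $\Risk_\ML\asymp\Lambda(x_\ML)$ by Theorem \ref{thm:ml} if $a\le\sqrt N$. This also holds if $a>\sqrt N$, because then $\Risk_\ML\ge\Risk_*\gtrsim a^2$.

Along subsequences with $a$ bounded, both risks tend to zero. When $a\to\infty$, use $\log(1+\sqrt x)=\frac12(\log x)_++O(1)$ and the inequalities $(a-t)_+\le(a^2-t^2)_+/a\le2(a-t)_+$ for $t\ge0$. These give the two equivalences and the last assertion. The exponents follow from $\Lambda(x)\asymp x/a^2$ for $x\le1$.
\end{proof}

\section{Future Work}

\emph{Individual Input Matrices.} When $d_1>d$, the entrywise constraint interacts with the column span of $\X$, and some inputs are easier than $\X_0$. It would be useful to express the minimax risk in terms of a given $\X$.

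\emph{Independent Model Error.} The perturbation in Theorem \ref{thm:lower} changes only the entries that fire. The dependence on $\epsilon$ may be milder if $E$ is required to be independent of $G$.

\appendix

\section{Lemmas for Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:ml}}\label{app:lemmas}

Throughout, $\sigma=1$, $g\sim\mathcal N(0,1)$ and $Z_y=\rho(y+g)$. Put
\[
\lambda(y)=1+\max\{-y,0\},\qquad h(y)=\frac{\phi(y)}{1-\Phi(y)} .
\]
The standard Mills ratio bounds give $\phi\le\lambda\Phi$ on $\R$. On $(-\infty,0]$ they give $\phi\ge|y|\Phi$ and $\phi\asymp\lambda\Phi$. In particular,
\begin{equation}\label{eq:shift}
\Phi(y+t)\le e^{2at}\Phi(y)\qquad(y\ge-a,\ t\ge0).
\end{equation}

\begin{lemma}\label{lem:gauss}
The following estimates hold.
\begin{enumerate}
\item[(i)] $\lambda(y)^2\Phi(y)\lesssim\lambda(y')^2\Phi(y')$ for $y\le y'$.
\item[(ii)] $s^2\asymp\Phi/\lambda^2$ on $\R$, and $m\asymp\Phi/\lambda$ on $(-\infty,0]$. For $y\le1$ and integers $k\ge1$, we have $\E Z_y^k\le C^kk!\,\Phi(y)/\lambda(y)^k$.
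\item[(iii)] $s$ is increasing, $(m/s)'\asymp\lambda\sqrt\Phi$, and $|(1/s)'(y')|\lesssim|(1/s)'(y)|$ for $y\le y'$.
\item[(iv)] $h'\le1$ and $h'\asymp\lambda^2\Phi$ on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $(-\infty,-1]$, the function $\lambda^2\Phi$ is comparable to the increasing function $|y|\phi(y)$. On $[-1,\infty)$ it is comparable to $1$.

(ii) Let $y\le0$ and $\beta=1/\lambda(y)$. Given $Z_y>0$, the variable $\lambda(y)Z_y$ has density proportional to $\exp(-(1-\beta)t-\beta^2t^2/2)$ on $t>0$. This expression is at least $e^{-1}$ on $[0,1]$ and at most $e^{1/2-t}$ everywhere. This gives the claims about $m$ and the moments, and shows that
\[
v(y):=\Var(Z_y\mid Z_y>0)\asymp\lambda(y)^{-2}.
\]
For $y\ge0$, the conditional density of $Z_y-y$ is at most $2\phi$, and at least $\phi$ on $[0,1]$, so $v(y)\asymp1$. The moment bound for $0\le y\le1$ is immediate. Finally, $\Phi v\le s^2\le\min\{1,\E Z_y^2\}$.

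(iii) We have $m'=\Phi$ and $(s^2)'=2m(1-\Phi)>0$. Hence
\[
(m/s)'=\frac{\Phi\,\E Z_y^2-m^2}{s^3}=\frac{\Phi^2v}{s^3}\asymp\lambda\sqrt\Phi .
\]
The function $|(1/s)'|=m(1-\Phi)/s^3$ is comparable to $\lambda^2/\sqrt\Phi$ for $y\le0$ and to $\phi$ for $y\ge0$. Both decrease on these ranges, and they are comparable at $0$.

(iv) We have $h'=h(h-y)=1-v(-y)\in(0,1]$. For $y\le0$, use $h\asymp\lambda\Phi$ and $h-y\asymp\lambda$. On $[0,\infty)$, the function $h'$ is continuous and positive, and it tends to $1$.
\end{proof}

\begin{lemma}\label{lem:lik}
We have $h'(y)\le-\ell''(y;z)\le1$ and $\ell'(y;Z_y)=\E[g\mid Z_y]$. If $y,y'\in[-a,0]$ and $\Phi(y),\Phi(y')\le q$, then
\[
D_{KL}(Z_y\|Z_{y'})\lesssim a^2q(y-y')^2,\qquad|\E\ell'(y';Z_y)|\lesssim a^2q|y-y'|,\qquad\E\,\ell'(y';Z_y)^4\lesssim a^4q .
\]
\end{lemma}

\begin{proof}
The derivative $\ell'(y;z)$ equals $z-y$ for $z>0$, and $-h(y)=\E[g\mid g\le-y]$ for $z=0$. This proves the first sentence. The function $t\mapsto\E\ell(t;Z_y)$ thus has derivative zero at $y$. Its second derivative is $-\Phi(y)-(1-\Phi(y))h'(t)$, which is $O(a^2q)$ between $y$ and $y'$. Taylor's theorem gives the first two bounds. The fourth moment is at most $\E[(Z_y+a)^4\mathbf 1_{[Z_y>0]}]+h(y')^4\lesssim a^4q$.
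\end{proof}

\begin{lemma}\label{lem:scale}
Let $x>0$.
\begin{enumerate}
\item[(i)] If $0<c\le1/5$ and $\delta=c\sqrt{\Lambda(x)}$, then $\delta\le ca$ and $a^2\delta^2\Phi(-a+2\delta)\le9c^2px$.
\item[(ii)] If $\delta(x)>a/2$, then $\Lambda(x)\gtrsim a^2$. Otherwise,
\[
\Phi(-a+\delta(x))\ge p\max\{1,x\}^2,\qquad\delta(x)^2+\min\{x,1\}/a^2\lesssim\Lambda(x).
\]
\item[(iii)] Let $\delta,\kappa\ge0$, and let $F$ be nondecreasing with $F'\ge\kappa$ on $(-a+\delta,\infty)$. For $y,y'\ge-a$,
\[
(y'-y)(F(y')-F(y))\ge\kappa\big(\tfrac12(y'-y)^2-\delta^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $t=a\delta$, we have $te^{2t}\le e^{3t}-1\le(1+\sqrt x)^{3c}-1\le3c\sqrt x$. Square this and use \eqref{eq:shift}.

(ii) The case $x\le1$ is immediate. For $x>1$, use $\log(ex)\asymp\log(1+\sqrt x)$ and the bound $(\log\Phi)'\ge a/2$ on $[-a,-a/2]$.

(iii) The left side is at least $\kappa(|y'-y|-\delta)_+^2$.
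\end{proof}

The last two lemmas are probabilistic tools. The first is a known form of the contraction principle.

\begin{lemma}[\cite{MZ}]\label{lem:contraction}
Let $T\subset[-a,a]^n$, let $A:T\to\R$ be bounded, and let $f_i$ be $L_i$-Lipschitz on $[-a,a]$. For independent Rademacher variables $\zeta_i$ and any fixed $y\in\R^n$,
\[
\E\sup_{t\in T}\Big[A(t)+\sum_i\zeta_if_i(t_i)\Big]\le\E\sup_{t\in T}\Big[A(t)+\sum_i\zeta_iL_i(t_i-y_i)\Big].
\]
\end{lemma}

The second is a variant of the comparison theorem of \cite{Tropp}, proved by the same method.

\begin{lemma}\label{lem:op}
Let $U\in\R^{d_1\times d}$ have orthonormal columns, and denote its rows by $U_i^\top$. Let $\beta,\tau>0$. Suppose $\xi\in\R^{d_1\times d_2}$ has independent entries with $\E e^{t\xi_{ij}}\le e^{\beta^2t^2/2}$ for $|t|\le\|U_i\|_2/\tau$. Then
\[
\E\|U^\top\xi\|_\op\le\beta(\sqrt d+\sqrt{d_2})+\tau\log(d+d_2)+\frac{\beta^2}{2\tau}.
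\]
\end{lemma}

\begin{proof}
Stahl's theorem \cite{Stahl} states that, for symmetric $A$ and $B$, there is a positive measure $\pi$ on $[\lambda_{\min}(B),\lambda_{\max}(B)]$ with $\tr e^{A+xB}=\int e^{xt}\,d\pi(t)$ for all real $x$. Let
\[
\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad B_{ij}=\mathcal D(U_ie_j^\top)/\tau .
\]
Since $\|B_{ij}\|_\op=\|U_i\|_2/\tau$, integrating the hypothesis against $\pi$ gives $\E\tr e^{A+\xi_{ij}B_{ij}}\le\E\tr e^{A+\beta gB_{ij}}$ for every fixed symmetric $A$. Replacing the entries of $\xi$ one at a time, we get
\[
\E\tr e^{\mathcal D(U^\top\xi)/\tau}\le\E\tr e^{\beta\mathcal D(U^\top G)/\tau}\le(d+d_2)\exp\Big(\frac\beta\tau(\sqrt d+\sqrt{d_2})+\frac{\beta^2}{2\tau^2}\Big).
\]
The last step is Gaussian concentration for the operator norm of the $d\times d_2$ standard Gaussian matrix $U^\top G$. Jensen's inequality completes the proof.
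\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $\mu=wm$. By Lemma \ref{lem:gauss}(iii), $w$ is nonincreasing and $\mu$ is strictly increasing. Since $Z_{ij}\ge0$, each integrand in \eqref{eq:P} is strictly increasing, so the program is strictly convex.

If $\delta(x_*)>a/2$, the trivial risk bound $4a^2$ suffices by Lemma \ref{lem:scale}(ii). Otherwise $b\ge a/2$, and either $\delta=0$ or $\delta\ge1/a$. Let $q=\Phi(-b)$ and $n=d+d_2$, and let the columns of $U$ be an orthonormal basis of the column span of $\X$. Set
\[
\kappa=c_3a\sqrt q,\qquad\nu=c_4\sqrt q/a .
\]
By Lemma \ref{lem:gauss}(i) and (iii), we can fix the absolute constant $c_3$ so that $\mu'\ge8\kappa$ on $(-b,\infty)$. The absolute constant $c_4$ will be taken sufficiently small. We will use $w(-b)\asymp a/\sqrt q$ and $a^2\sqrt q\lesssim1$.

Step I removes the model error. Step II handles the entries that fire too rarely for concentration to apply, and Step III handles the rest. Step IV collects the terms.

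\subsection*{Step I}
Fix an entry, and write $y=Y_{ij}$ and $g=G_{ij}$. For $y'\in[-a,a]$, define
\[
\Delta=y'-y,\qquad\theta=\Delta\,w(\max\{y,y'\}),\qquad f_{ij}(y')=\theta\big(\rho(y+g+\nu\theta)-m(y)\big).
\]
Monotonicity of $w$ gives $\Delta w(y')\le\theta\le\Delta w(y)$. We also have
\[
\theta Z_{ij}\le\theta\rho(y+g+\nu\theta)+\frac{E_{ij}^2}{4\nu}.
\]
Indeed, $\theta E_{ij}\le\nu\theta^2+E_{ij}^2/(4\nu)$. Depending on the sign of $\theta$, the quantity $\theta\rho(x)$ equals $\max\{\theta x,0\}$ or $\min\{\theta x,0\}$, and both are nondecreasing $1$-Lipschitz functions of $\theta x$. It follows that
\[
\Delta w(y')\big(Z_{ij}-m(y')\big)\le f_{ij}(y')+\frac{E_{ij}^2}{4\nu}-\Delta\big(\mu(y')-\mu(y)\big).
\]
At $y'=\hat Y_{ij}$, the left sides have a nonnegative sum, by first-order optimality. Lemma \ref{lem:scale}(iii) therefore gives
\begin{equation}\label{eq:basic}
4\kappa\|\hat Y-Y\|_F^2\le\Big(8\kappa\delta^2+\frac\epsilon{4\nu}\Big)d_1d_2+\sum_{i,j}f_{ij}(\hat Y_{ij}).
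\end{equation}
The random functions $f_{ij}$ are independent and do not involve $E$.

We record some properties of $\theta$. Clearly $|\theta|\le|\Delta|w(y)$ and $\theta\le\int_y^aw$. By Lemma \ref{lem:gauss}(ii), $1/s\asymp\phi/\Phi^{3/2}$ on $(-\infty,0]$ and $1/s\asymp1$ on $[0,\infty)$. Hence
\begin{equation}\label{eq:theta}
\begin{aligned}
\theta&\lesssim\Phi(y)^{-1/2}+a\lesssim q^{-1/2}&&\text{if }y\ge-b,\\
\theta&\le(-b-y)w(-b)+Cq^{-1/2}&&\text{if }y<-b.
\end{aligned}
\end{equation}
For small $c_4$, this implies
\begin{equation}\label{eq:nutheta}
\nu\theta\le(-b-y)_++\frac1{2a}.
\end{equation}
If $-b\le y<y'$, Lemma \ref{lem:gauss}(iii) gives $\Delta|w'(y')|\lesssim\int_y^{y'}|w'|\le w(y)$. Thus, for $y\ge-b$, the map $y'\mapsto\theta$ is $Cw(y)$-Lipschitz on $[-a,a]$. Finally, Lemma \ref{lem:gauss}(ii) and \eqref{eq:shift} give
\begin{equation}\label{eq:moments}
\E\rho(y+g+1/a)^k\le C^kk!\,\Phi(y)/\lambda(y)^k\qquad(-a\le y\le0,\ k\ge1).
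\end{equation}

\subsection*{Step II}
Let
\[
q_i=\frac{\|U_i\|_2^2\log^2n}{4n}\le\frac14 .
\]
Call the entry $(i,j)$ \emph{quiet} if $\Phi(Y_{ij})<\max\{q,q_i\}$, and \emph{active} otherwise. This classification is deterministic. A quiet entry has $y<0$, so $w(y)m(y)\le m(y)/s(y)\lesssim\sqrt{\Phi(y)}$. Therefore
\[
-\theta m(y)\le\kappa\Delta^2+C\Phi(y)/\kappa .
\]
Hence $f_{ij}(y')\le\kappa\Delta^2+T_{ij}$ for all $y'$, where
\[
T_{ij}=\sup_{y'}\theta\rho(y+g+\nu\theta)+C\Phi(y)/\kappa .
\]

Suppose first that $y<-b$, which forces $\delta\ge1/a$. By \eqref{eq:theta} and \eqref{eq:nutheta}, the supremum is at most $C\delta aq^{-1/2}\rho(-b+g+1/a)$. Applying \eqref{eq:moments} at $-b$ gives
\[
\E T_{ij}\lesssim\delta\sqrt q+q/\kappa\lesssim\kappa\delta^2 .
\]
If instead $y\ge-b$, then $\Phi(y)<q_i$. The same estimates, with $\lambda(y)\sqrt{\Phi(y)}\gtrsim\kappa$ and $a\kappa\lesssim1$, give
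\[
\E T_{ij}\lesssim\big(\Phi(y)^{-1/2}+a\big)\frac{\Phi(y)}{\lambda(y)}+\frac{\Phi(y)}\kappa\lesssim\frac{\Phi(y)}\kappa\le\frac{q_i}\kappa .
\]
Since $\sum_i\|U_i\|_2^2=d$, we conclude that
\begin{equation}\label{eq:quiet}
\sum_{\text{quiet}}\E T_{ij}\lesssim\kappa\delta^2d_1d_2+\frac{dd_2\log^2n}{\kappa n}.
\end{equation}

\subsection*{Step III}
An active entry has $y\ge-b$. For fixed $y'$, let $\bar f_{ij}(y')=\E f_{ij}(y')$. Using $m'=\Phi$, \eqref{eq:nutheta}, \eqref{eq:shift} and $w(y)^2\Phi(y)\lesssim a^2$, we obtain, for small $c_4$,
\begin{equation}\label{eq:mean}
\bar f_{ij}(y')=\theta\big(m(y+\nu\theta)-m(y)\big)\le\nu\theta^2\Phi(y+1/a)\le C\nu a^2\Delta^2\le\kappa\Delta^2 .
\end{equation}

The derivative of $f_{ij}$ with respect to $\theta$ is, almost everywhere,
\[
\rho(y+g+\nu\theta)-m(y)+\nu\theta\,\mathbf 1_{[y+g+\nu\theta>0]}.
\]
Suppose $y\le0$. When the indicator is nonzero, $|\nu\theta|\le y+g$ if $\theta<0$, and $\nu\theta\le y+g+2\nu\theta$ if $\theta\ge0$. By \eqref{eq:nutheta}, the derivative is at most $2\rho(y+g+1/a)+m(y)$ in absolute value. If $y>0$, then $|\nu\theta|\lesssim1$, and the derivative is $O(1+|g|)$. So $f_{ij}$ is Lipschitz in $y'$ with constant
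\[
L_{ij}=\begin{cases}Cw(y)\big(\rho(y+g+1/a)+m(y)\big),&y\le0,\\ C(1+|g|),&y>0.\end{cases}
\]
By \eqref{eq:moments} and Lemma \ref{lem:gauss}(ii), there is an absolute constant $C_1$ such that
\[
\E L_{ij}^k\le C_1^kk!\,\Phi(y)^{1-k/2}\qquad(k\ge2).
\]

Let $\zeta_{ij}$ be independent Rademacher variables, independent of $G$. Put $\xi_{ij}=\zeta_{ij}L_{ij}$ on active entries and $\xi_{ij}=0$ on quiet ones. The entries of $\xi$ are independent and centered with variance $O(1)$, so $\E\|U^\top\xi\|_F^2\lesssim dd_2$. Summing the exponential series gives
\[
\E e^{t\xi_{ij}}\le e^{2C_1^2t^2}\qquad\text{for }|t|\le\sqrt{\Phi(Y_{ij})}/(2C_1).
\]
On active entries, this range contains $|t|\le\sqrt{q_i}/(2C_1)=\|U_i\|_2/\tau$, where $\tau=4C_1\sqrt n/\log n$. Lemma \ref{lem:op} therefore gives $\E\|U^\top\xi\|_\op\lesssim\sqrt n$.

Now symmetrize with an independent copy of $G$, and apply Lemma \ref{lem:contraction} conditionally on $G$. With all suprema over $Y'\in\Psi(\X)$,
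\begin{align}
\E\sup\Big[\sum_{\text{active}}(f_{ij}-\bar f_{ij})(Y'_{ij})-2\kappa\|Y'-Y\|_F^2\Big]
&\le2\,\E\sup\Big[\sum_{\text{active}}\zeta_{ij}f_{ij}(Y'_{ij})-\kappa\|Y'-Y\|_F^2\Big]\notag\\
&\le2\,\E\sup\Big[\langle\xi,Y'-Y\rangle-\kappa\|Y'-Y\|_F^2\Big]\notag\\
&\lesssim\min\Big\{a\sqrt{rd_1d_2n},\ \frac{dd_2}\kappa\Big\}.\label{eq:process}
\end{align}
For the last line, note that $Y'-Y=UU^\top(Y'-Y)$. The final supremum is thus bounded both by $2a\sqrt{rd_1d_2}\,\|U^\top\xi\|_\op$ and by $\|U^\top\xi\|_F^2/(4\kappa)$.

\subsection*{Step IV}
By Steps II and III, $\E\sum f_{ij}(\hat Y_{ij})$ is at most $3\kappa\E\|\hat Y-Y\|_F^2$ plus the left sides of \eqref{eq:quiet} and \eqref{eq:process}. Insert this into \eqref{eq:basic} and use $\kappa\nu\asymp q$ to get
\begin{equation}\label{eq:final}
\frac{\E\|\hat Y-Y\|_F^2}{d_1d_2}\lesssim\delta^2+\frac1{a^2}\Big(\frac{a^2\epsilon}q+x_q+\frac{d\log^2n}{q\,d_1n}\Big),
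\qquad x_q=\min\Big\{\frac{a^2}{\sqrt{qN}},\frac d{q\,d_1}\Big\}.
\end{equation}
By Lemma \ref{lem:scale}(ii), $a^2\epsilon/q+x_q\le\sqrt{p/q}\;x_*\le\min\{x_*,1\}$.

It remains to show that the last term in parentheses is $O(x_q)$. This is clear if $x_q=d/(qd_1)$. Otherwise $x_q=a^2/\sqrt{qN}\le1$, so $qN\ge a^4$. Since $\log(1/q)\lesssim a^2$,
\[
\log^2(2+N)\lesssim\log^2(2+qN)+a^4\lesssim a^2\sqrt{qN}.
\]
Let $v=dd_2/n\le\min\{n,rN\}$. From $\log n\le\log(n/v)+\log(2+v)$ and $(v/n)\log^2(n/v)\le1$, we get $(v/n)\log^2n\lesssim\log^2(2+v)$. As $d/d_1=v/(rN)$ and $r\ge1$,
\[
\frac{d\log^2n}{q\,d_1n}\lesssim\frac{\log^2(2+rN)}{q\,rN}\lesssim\frac{\log^2(2+N)}{qN}\lesssim\frac{a^2}{\sqrt{qN}}=x_q .
\]
The right side of \eqref{eq:final} is therefore $\lesssim\delta^2+\min\{x_*,1\}/a^2$, which is $\lesssim\Lambda(x_*)$ by Lemma \ref{lem:scale}(ii). \qed

\end{document}
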